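# The Key-Theorem without Closedness: a Uniform Bound for Randomly Perturbed Systems over Arbitrary Convex Cones

Claude

*Autonomous unpublished manuscript*

**Summary:** We prove a quantitative key-theorem for maximal monotone complementarity systems over an arbitrary closed convex cone in $\mathbb R^n$, with both right-hand sides perturbed by Gaussian noise. The bound is polynomial in $n$ and does not otherwise depend on the cone or the system. For Lipschitz, strongly monotone systems a qualitative version holds in separable Hilbert space.

## 1. Introduction

Tucker's key-theorem [1] provides every homogeneous system of linear inequalities and its dual with a strictly complementary pair of solutions. Lehmann and Oettli [2] carried it over to closed convex cones $P,Q\subset\mathbb R^n$: if $Q-P$ is closed, then the system

$$x\in P\cap Q,\quad \xi\in P^-\cap Q^+,\quad x+\xi\in(Q+Q^+)^o \tag{1}$$

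is solvable. Here $Q^+$ is the dual cone, $P^-=-P^+$, and $^o$ denotes the interior.

The closedness assumption cannot be omitted. Let $Q$ be the cone of positive semidefinite $3\times3$ matrices, and let $P$ be the subspace spanned by $E_{11}$ and $E_{22}+E_{13}+E_{31}$. Then $x$ is a multiple of $E_{11}$ and $\xi$ is a multiple of $E_{33}$, so $x+\xi$ is singular.

We show that a random perturbation can take the place of closedness, and that it also bounds the distance of $x+\xi$ from the boundary. We treat the system

$$x\in Q,\quad \xi\in Q^+,\quad \xi^Tx=0,\quad (x-a,\ \xi-b)\in M, \tag{2}$$

where $M$ is any maximal monotone relation. This covers conic linear programs, convex programs over $Q$, and monotone complementarity problems. If $M$ is the normal cone relation of $P$ and $a=b=0$, we recover the first two conditions of (1).

We measure strict complementarity by the inequality

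$$t^Tx+s^T\xi\ \ge\ \varepsilon\,\psi_\gamma(s^Tt)\qquad\text{for all unit vectors } s\in Q,\ t\in Q^+, \tag{3}$$

where

$$\psi_\gamma(\alpha)=\frac{\alpha}{(1+\log_2(1/\alpha))^{\gamma}},\qquad \psi_\gamma(0)=0 .$$

In words: if $s$ is nearly complementary to $\xi$, and $t$ to $x$, then $s$ and $t$ are nearly complementary to each other. The case $s=t$ says that $(Q+Q^+)^o$ contains the open ball of radius $\varepsilon$ about $x+\xi$.

Our main result is Theorem 2. Let $\gamma>1$, and add independent Gaussian noise of variance $\sigma^2$ to every entry of $a$ and $b$. Then the probability that (2) has a solution violating (3) is at most $c_\gamma n^2\varepsilon/\sigma$, where $c_\gamma$ depends on $\gamma$ only. No regularity of $Q$, no condition number and no bound on the solutions is involved.

Theorem 3 shows that the statement is false for $\gamma=1$, that the order in $\varepsilon/\sigma$ is exact, and that at least a factor $n$ is needed. We do not close the gap between $n$ and $n^2$. Theorem 4 takes up the suggestion in [2] that the key-theorem belongs to finite dimensions. For Lipschitz, strongly monotone systems in separable Hilbert space it holds, with the quasi-interior, outside countably many Lipschitz hypersurfaces.

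Strict complementarity is a standard hypothesis for error bounds and local linear convergence [3], [4]. It is known to hold for almost all data in semidefinite programming [5], in conic linear programming [6] and in convex minimization [7]. The last two results rest on a theorem of Larman [8], and none of the three gives a margin. Margins were obtained by Spielman and Teng [9] for linear programs with all coefficients perturbed. For the semidefinite cone with $M$ the identity, the margin is the least absolute eigenvalue of a perturbed symmetric matrix, and in that case [10] is sharper than our bound. We know of no earlier estimate that is uniform over all cones.

The proof integrates by parts against a convex potential whose mixed second derivatives have negative trace. The potential is a coupled variant of the characteristic function of a cone (see [11]). Its sign is found by duplicating variables, as is customary for correlation inequalities [12]. The covering argument for Theorem 4 is modelled on Zajíček's [13].

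## 2. Prerequisites

Except in Theorem 4, $Q\subset\mathbb R^n$ is a closed convex cone, $K=Q\times Q^+$, and $M\subset\mathbb R^n\times\mathbb R^n$ is maximal monotone. Let $\Sigma$ be the set of data $d=(a,b)$ for which (2) is solvable, and let $\Omega=(\overline\Sigma)^o$. We call $\rho:\mathbb R^{2n}\to[0,\infty)$ a *weight* if it is continuously differentiable and $\rho$, $|\nabla\rho|$ are integrable.

i) The dual cone of $Q+Q^+$ is $Q\cap Q^+$. Hence $(Q+Q^+)^o$ contains the open ball of radius $\varepsilon$ about $y$ if $t^Ty\ge\varepsilon$ for all unit $t\in Q\cap Q^+$.

Condition (3) also makes $Q\cap\xi^\perp$ orthogonal to $Q^+\cap x^\perp$. Thus $\xi$ exposes the smallest exposed face containing $x$, and symmetrically. If all faces of $Q$ and $Q^+$ are exposed, this is strict complementarity in the usual sense of relative interiors. Otherwise it can be weaker.

ii) If $(x,\xi),(x',\xi')\in K$ and $\xi^Tx=0$, then

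$$(x-x')^T(\xi-\xi')\le \xi'^Tx'.$$

iii) We use the following facts about monotone relations in finite dimensions [14, Ch. 12].

- A monotone relation is maximal if and only if $u+\eta$ takes every value as $(u,\eta)$ runs through it.
- A maximal monotone relation is closed, and it stays maximal when an everywhere defined continuous monotone map is added.
- Its range has a convex closure and contains the interior of that closure.
- Almost every point of its range has only one preimage.
- If it is strongly monotone, every point of the space has exactly one preimage.

iv) Let $N$ denote the normal cone. The relation

$$A(u,\xi)=\big(Mu-\xi,\ u+N_{Q^+}(\xi)\big)$$

is maximal monotone, and (2) says that $(-b,-a)\in A(x-a,\xi)$. By iii), $\Omega$ is convex, $\Omega\subset\Sigma$, and $\Sigma\setminus\Omega$ is a null set. For almost every $d\in\Omega$ the system (2) has exactly one solution, which we call $S(d)$.

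v) For $0<\lambda<1$ let

$$M_\lambda=\{(u+\lambda\eta,\ \eta+\lambda u)\mid (u,\eta)\in M\}.$$

The difference $(\Delta u',\Delta\eta')$ of two elements of $M_\lambda$ satisfies

$$\Delta u'^T\Delta\eta'\ \ge\ \lambda\big(|\Delta u|^2+|\Delta\eta|^2\big)\ \ge\ \tfrac\lambda4\big(|\Delta u'|^2+|\Delta\eta'|^2\big).$$

By iii), $M_\lambda$ is maximal, and it is the graph of a Lipschitz, strongly monotone map on $\mathbb R^n$. So (2), with $M_\lambda$ in place of $M$, has exactly one solution $S_\lambda(d)\in K$ for every $d$.

The map $S_\lambda$ is Lipschitz. Indeed, for two data put $e=\Delta S_\lambda-\Delta d$. The last inequality and ii) give $\frac\lambda4|e|^2\le|e||\Delta d|+\frac12|\Delta d|^2$.

vi) *We have $S_\lambda(d)\to S(d)$ as $\lambda\to0$, for almost every $d\in\Omega$. Moreover $\Omega+K\subset\Omega$.*

To see this, let $d=(x^*,\xi^*)-w^*$ with $(x^*,\xi^*)\in K$ and $w^*\in M$. Write

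$$S_\lambda(d)=(x,\xi)=(a+u+\lambda\eta,\ b+\eta+\lambda u),\qquad w=(u,\eta)\in M.$$

By ii) and the monotonicity of $M$,

$$\xi^{*T}x^*\ \ge\ (x-x^*)^T(\xi-\xi^*)\ \ge\ \lambda(w-w^*)^Tw+\lambda^2u^T\eta\ \ge\ \lambda\big(\tfrac12|w|^2-|w||w^*|\big).$$

If $(x^*,\xi^*)$ solves (2), then $|w|\le2|w^*|$. So $S_\lambda(d)$ stays bounded, and its limit points solve (2). With iv) this proves the first assertion.

In any case $\lambda w\to0$, and $(x,\xi)$ solves (2) for the data $(a+\lambda\eta,\ b+\lambda u)$. Hence $K-M\subset\overline\Sigma$. Since $\Sigma+K\subset K-M$, the second assertion follows.

vii) Let $\rho$ be the Gaussian density with mean $d_0$ and covariance $\sigma^2I$. Then $|\nabla\rho|=\sigma^{-2}|d-d_0|\rho$, so

$$\int|\nabla\rho|\le\frac{\sqrt{2n}}{\sigma}.$$

If $d_0\in\overline\Sigma$, then even

$$\int_\Omega|\nabla\rho|\le\frac{\sqrt{2n}}{\sigma}\int_\Omega\rho .$$

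For by convexity a ray from $d_0$ meets $\Omega$ in an initial interval or not at all, and restricting to an initial interval does not increase the mean distance from $d_0$.

## 3. Theorems

For a function $\Psi(x,\xi)$ we put

$$G=-\sum_{i=1}^n\frac{\partial^2\Psi}{\partial x_i\,\partial\xi_i}.$$

We call $\Psi$ a *potential* if it is convex and twice continuously differentiable on a convex neighbourhood of $K$, its first and second derivatives are bounded on $K$, and on $K$

$$-\nabla_x\Psi\in Q^+,\qquad-\nabla_\xi\Psi\in Q,\qquad G\ge0 .$$

**Lemma 1:** For every potential $\Psi$ and every weight $\rho$,

$$\int_\Omega\rho\cdot(G\circ S)\ \le\ \sup_K|\nabla\Psi|\ \int_\Omega|\nabla\rho| .$$

**Proof:** Let $J$ be the matrix that interchanges the two halves of $\mathbb R^{2n}$. The field

$$W(d)=-J\,\nabla\Psi(S_\lambda(d))$$

is bounded and Lipschitz, and it takes values in $K$.

Suppose $S_\lambda$ is differentiable at $d$, with derivative $S'$. Let $h=(\dot a,\dot b)$ and $S'h=(\dot x,\dot\xi)$. By ii) we have $\dot x^T\dot\xi\le0$, and by monotonicity $(\dot x-\dot a)^T(\dot\xi-\dot b)\ge0$. Hence

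$$h^T\big(\tfrac12J-JS'\big)h=\dot a^T\dot b-\dot a^T\dot\xi-\dot b^T\dot x\ \ge0\qquad\text{for all }h.$$

The matrix $H=J\Psi''J$ is symmetric and positive semidefinite. Therefore, almost everywhere,

$$\operatorname{div}W=-\operatorname{tr}(HJS')=\operatorname{tr}\big(H(\tfrac12J-JS')\big)-\tfrac12\operatorname{tr}(HJ)\ \ge\ G(S_\lambda(d)).$$

Let $\chi_k(d)=\min\{1,\ k\operatorname{dist}(d,\mathbb R^{2n}\setminus\Omega)\}$, with $\chi_k=1$ if $\Omega=\mathbb R^{2n}$. By vi), $\chi_k$ does not decrease in the directions of $K$. So $W^T\nabla\chi_k\ge0$ almost everywhere. Integration by parts gives

$$\int\chi_k\,\rho\cdot(G\circ S_\lambda)\ \le\ -\int\rho\,W^T\nabla\chi_k-\int\chi_k\,W^T\nabla\rho\ \le\ \sup_K|\nabla\Psi|\int_\Omega|\nabla\rho| .$$

Let $k\to\infty$ and then $\lambda\to0$, using vi) and Fatou's lemma. ∎

It remains to find a potential for which $G$ is large wherever strict complementarity nearly fails.

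**Lemma 2:** Let $0<\alpha\le1$, $Q\ne\{0\}$ and $Q^+\neq\{0\}$. There is a potential with $|\nabla\Psi|\le\sqrt2\,n$ on $K$ and with the following property. If $(x,\xi)\in K$ and there are unit vectors $s_0\in Q$, $t_0\in Q^+$ with

$$s_0^Tt_0\ge\alpha,\qquad t_0^Tx+s_0^T\xi\le1, \tag{4}$$

then

$$G(x,\xi)\ \ge\ \frac{\alpha}{2.56\cdot10^7\,\sqrt n}.$$

**Proof:** Put $\kappa=1/(\alpha\sqrt n)$ and

$$\Psi(x,\xi)=\log\int_{Q^+}\!\int_Q\exp\big(-t^Tx-s^T\xi-\kappa\,s^Tt-|s|-|t|\big)\,ds\,dt,$$

with Lebesgue measure on the linear spans of $Q$ and $Q^+$. This function is smooth and convex at all points within distance less than $1$ of $K$.

Fix $(x,\xi)\in K$, and let $(s,t)$ be a random pair whose density is proportional to the integrand. Then $-\nabla_x\Psi=\mathsf Et\in Q^+$ and $-\nabla_\xi\Psi=\mathsf Es\in Q$, and $\Psi''$ is the covariance matrix of $(t,s)$.

1) *The law along rays.* Given $t$, the exponent depends on $s$ through $-h(s)$, where $h(s)=s^T(\xi+\kappa t)+|s|$. This function is positively homogeneous, and $h(s)\ge|s|$. So, given $t$ and $s/|s|$, the variable $h(s)$ has the standard gamma law with shape $k=\dim Q\le n$.

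It follows that $\mathsf E|s|\le n$ and $\mathsf E|s|^2\le n(n+1)$. By Stirling's formula, the conditional density of $\log|s|$ is at most

$$k^ke^{-k}/\Gamma(k)\le\sqrt{k/2\pi}\le0.4\sqrt n. \tag{5}$$

The same holds for $t$. This gives the required bounds on the derivatives of $\Psi$.

2) *The sign of $G$.* Let $(s',t')$ be an independent copy of $(s,t)$, and put

$$Z=\kappa\,(s-s')^T(t-t').$$

Then $G=-\mathsf EZ/2\kappa$. Interchanging $s$ and $s'$ replaces $Z$ by $-Z$ and multiplies the joint density by $e^Z$. Thus $\mathsf Ef(Z)=\mathsf E[f(-Z)e^Z]$.

The function $f(z)=z(1+\tanh(z/2))$ satisfies $f(-z)e^z=-f(z)$, so $\mathsf Ef(Z)=0$. Hence

$$G=\frac1{2\kappa}\,\mathsf E\big[Z\tanh(Z/2)\big]\ \ge0, \tag{6}$$

and $\Psi$ is a potential.

3) *The law along $s_0$ and $t_0$.* Assume (4) from now on. Put

$$p=\kappa\,s^Tt_0\ge0,\qquad q=\kappa\,t^Ts_0\ge0,$$

and define $p',q'$ likewise from $s',t'$.

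Fix $s$ and the line through $t$ parallel to $t_0$. Let $g$ be the conditional density of the position of $t$ on this line. Since $Q^++\mathbb R_+t_0\subset Q^+$, we have $g(\tau+\tau')\ge e^{-(2+p)\tau'}g(\tau)$ for $\tau'\ge0$. Integrating over $\tau'$ gives

$$g\le2+p. \tag{7}$$

In the same way, given $t$, the density of $s$ on lines parallel to $s_0$ is at most $2+q$.

4) *$Z$ is not concentrated near zero.* Let $\theta=1/(100\sqrt n)$, and consider the events

$$E_1=\{|p-p'|\le\theta(2+p)\},\qquad E_2=\{|q-q'|\le\theta(2+q)\}.$$

Their intersection is covered by the following three events.

- On $E_1\cap\{p\ge1\}$ we have $|p-p'|\le3\theta p$. Given $p'$ and $s/|s|$, this confines $\log|s|$ to an interval of length $\log\frac{1+3\theta}{1-3\theta}\le7\theta$. By (5) the probability is at most $0.028$.
- The same bound holds for $E_2\cap\{q\ge1\}$.
- On $E_1\cap\{p<1,\ q<1\}$ we have $|p-p'|\le3\theta$. Condition on $t,s',t'$. Along $s_0$ the variable $p$ has slope $\kappa s_0^Tt_0\ge1/\sqrt n$, and the density of $s$ is at most $3$. So the probability is at most $18\theta\sqrt n=0.18$.

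Thus $\mathsf P(E_1\cap E_2)\le\frac14$.

Let $r=\theta/16$, and condition on $s,s',t'$. Along $t_0$ the variable $Z$ is affine with slope $p-p'$. By (7), outside $E_1$ the conditional probability of $|Z|\le r$ is at most

$$\frac{2r(2+p)}{|p-p'|}\le\frac{2r}\theta=\frac18 .$$

Conditioning on $t,t',s'$ gives the same bound outside $E_2$. Altogether $\mathsf P(|Z|\le r)\le\frac14+\frac18+\frac18=\frac12$.

Since $\tanh(r/2)\ge0.4\,r$, formula (6) now yields $G\ge r^2/(10\kappa)$. This is the asserted bound. ∎

In what follows $c=4\cdot10^7$. We have made no effort to reduce this number.

**Theorem 1:** Let $0<\alpha\le1$ and $\varepsilon>0$. Let $B$ be the set of data for which (2) has a solution satisfying

$$t^Tx+s^T\xi\le\varepsilon$$

for some unit vectors $s\in Q$, $t\in Q^+$ with $s^Tt\ge\alpha$. Then for every weight $\rho$,

$$\int_B\rho\ \le\ c\,n^{3/2}\,\frac\varepsilon\alpha\int_\Omega|\nabla\rho| .$$

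**Proof:** The set $B$ is a projection of a closed set, so it is measurable. It is empty if $Q$ or $Q^+$ is $\{0\}$. Dividing $x,\xi,a,b$ and $M$ by $\varepsilon$ and rescaling $\rho$, we may assume $\varepsilon=1$.

By iv), for almost every $d\in B$ the solution in question is $S(d)$. So the lower bound of Lemma 2 holds for $G(S(d))$. Lemma 1 gives the result, since $\sqrt2\cdot2.56\cdot10^7\le c$. ∎

**Theorem 2 (key-theorem):** Let $Q\subset\mathbb R^n$ be a closed convex cone, $M$ a maximal monotone relation, $\gamma>1$ and $\varepsilon>0$. Let $(a,b)$ be Gaussian with arbitrary mean $d_0$ and covariance $\sigma^2I$. Then

$$\mathsf P\big\{(2)\text{ has a solution violating }(3)\big\}\ \le\ c_\gamma\,\frac{n^2\varepsilon}{\sigma},\qquad c_\gamma=3c\sum_{j\ge1}j^{-\gamma}.$$

If $d_0\in\overline\Sigma$ and (2) is solvable with positive probability, the same bound holds for the probability conditioned on solvability.

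**Proof:** Suppose (3) fails at $s,t$. Then $s^Tt>0$, so $2^{-j}<s^Tt\le2^{1-j}$ for some $j\ge1$. It follows that

$$t^Tx+s^T\xi\le2^{1-j}j^{-\gamma}\varepsilon .$$

Apply Theorem 1 with $\alpha=2^{-j}$ and with $2^{1-j}j^{-\gamma}\varepsilon$ in place of $\varepsilon$. Sum over $j$ and use vii). ∎

**Theorem 3 (sharpness):**

(a) For $Q=\mathbb R^n_+$, $M$ the identity and $d_0=0$, the probability in Theorem 2 is at least $(1+o(1))\,n\varepsilon/(\sqrt\pi\,\sigma)$ as $\varepsilon\to0$.

(b) There are a closed convex cone $Q\subset\mathbb R^3$ and a line $P$ through the origin with the following property. For $M=N_P$ and a set of data of positive measure, (2) has a solution that violates (3) with $\gamma=1$ for every $\varepsilon>0$.

**Proof:** (a) Here $x-\xi=a-b$, so $x_i+\xi_i=|a_i-b_i|$. The variables $a_i-b_i$ are independent centred Gaussians of variance $2\sigma^2$. Take $s=t=e_i$ in (3).

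(b) Let $h_j=(j!)^{-2}$, and define

$$f(p)=\int_0^p\sum_{j\ge1}h_j\lfloor2^jq\rfloor\,dq,\qquad 0\le p\le1 .$$

This function is convex and Lipschitz, and it is differentiable at all non-dyadic points. Let $Q$ be the closed cone generated by the vectors $(1,p,y)$ with $0\le p\le1$ and $y\ge f(p)$. Let $P=\mathbb Re_3$.

For a subgradient $k$ of $f$ at $p$, put

$$v(p)=(1,p,f(p))\in Q,\qquad \ell(p,k)=(kp-f(p),\,-k,\,1)\in Q^+ .$$

Then $\ell(p,k)^Tv(q)=f(q)-f(p)-k(q-p)$. If $a_1>0$, $b_3>0$, and $p=a_2/a_1\in(0,1)$ is non-dyadic, a solution of (2) is

$$x=a_1v(p),\qquad \xi=b_3\,\ell(p,f'(p)).$$

We use a theorem of Philipp [15]: if $I_j\subset[0,1]$ are intervals with $\sum|I_j|=\infty$, then for almost every $p$ the fractional part of $2^jp$ lies in $I_j$ infinitely often. For large $j$ take $I_j=(1-\omega_j,1)$, where

$$\omega_j=\frac1{j\,\log j\,\log\log j}.$$

Thus, for almost every $p$ and infinitely many $j$, the dyadic interval $(p_1,p_2)$ of length $2^{-j}$ containing $p$ satisfies $p_2-p\le\omega_j2^{-j}$ and $p_2<1$.

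On this interval $f'$ varies by at most $r_j=\sum_{i>j}2^{i-j}h_i=O(h_j/j^2)$. At $p_2$ it jumps by at least $h_j$, so $k=f'_-(p_2)+h_j$ is a subgradient there. For $s=v(p_1)$ and $t=\ell(p_2,k)$ we obtain

$$s^T\xi\le b_3r_j2^{-j},\qquad t^Tx\le a_1(h_j+r_j)\,\omega_j2^{-j},\qquad s^Tt\ge h_j2^{-j}.$$

The norms of $s$ and $t$ lie between $1$ and a constant. After normalization we therefore have

$$\frac{t^Tx+s^T\xi}{s^Tt}=O(\omega_j),\qquad 1+\log_2\frac1{s^Tt}=O(j\log j).$$

The product of these two quantities tends to zero, so (3) fails for $\gamma=1$ and every $\varepsilon>0$. ∎

We turn to Hilbert space, and keep the notation $\xi^Tx$ for the scalar product. A *Lipschitz hypersurface* is the graph of a real Lipschitz function over a closed hyperplane.

**Theorem 4:** Let $Q$ be a closed convex cone in a separable Hilbert space $\mathcal X$, and let $F:\mathcal X\to\mathcal X$ be Lipschitz and strongly monotone. For $b\in\mathcal X$ let $(x,\xi)$ be the unique solution of

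$$x\in Q,\qquad\xi=F(x)+b\in Q^+,\qquad\xi^Tx=0 .$$

Then, for all $b$ outside countably many Lipschitz hypersurfaces, $Q\cap\xi^\perp$ is orthogonal to $Q^+\cap x^\perp$. For these $b$ the point $x+\xi$ is quasi-interior to $Q+Q^+$; that is, $t^T(x+\xi)>0$ for every nonzero $t\in Q\cap Q^+$.

**Proof:** Let $L$ be the Lipschitz constant and $\mu$ the modulus of strong monotonicity, and put $k=1+L/\mu$. An exceptional $b$ has a *witness*: a pair of unit vectors $s\in Q\cap\xi^\perp$, $t\in Q^+\cap x^\perp$ with $s^Tt>0$.

Fix unit vectors $s_0,t_0$ with $\alpha=s_0^Tt_0>0$, and put $\delta=\alpha/(6k)$. Let $B_0$ be the set of all $b$ having a witness with $|s-s_0|<\delta$ and $|t-t_0|<\delta$. By separability, countably many such sets cover all exceptional $b$.

Let $b,b'\in B_0$ have witnesses $(s,t)$ and $(s',t')$. Write $\Delta x=x'-x$, and similarly for the other variables. Then $t^T\Delta x\ge0\ge t'^T\Delta x$ and $s^T\Delta\xi\ge0\ge s'^T\Delta\xi$. Hence

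$$|t_0^T\Delta x|\le\delta|\Delta x|,\qquad|s_0^T\Delta\xi|\le\delta|\Delta\xi| .$$

Write $\Delta b=\tau t_0+e$ with $e\perp t_0$. By ii),

$$\mu|\Delta x|^2\le\Delta x^T(\Delta\xi-\Delta b)\le(\delta|\tau|+|e|)\,|\Delta x| .$$

So $v=\Delta\xi-\tau t_0=\Delta F+e$ satisfies $|v|\le k(\delta|\tau|+|e|)$. Therefore

$$\alpha|\tau|=|s_0^T(\Delta\xi-v)|\le\delta|\tau|+2|v|\le\tfrac\alpha2|\tau|+2k|e| .$$

Thus $|\tau|\le4k|e|/\alpha$, and $B_0$ lies in the graph of a Lipschitz function over $t_0^\perp$.

Finally, a vector $t\in Q\cap Q^+$ with $t^T(x+\xi)=0$ belongs to both $Q\cap\xi^\perp$ and $Q^+\cap x^\perp$. If these are orthogonal, then $t=0$. ∎

The exceptional set in Theorem 4 is of first category. It is also null for every nondegenerate Gaussian measure, because each of the hypersurfaces meets the lines in some Cameron–Martin direction at most once.

## 4. Corollaries

We first return to two cones. For $M=N_P$ the system (2) reads

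$$x\in Q,\quad x-a\in P,\quad\xi\in Q^+,\quad\xi-b\in P^-,\quad\xi^Tx=(\xi-b)^T(x-a)=0. \tag{8}$$

These are the optimality conditions for minimizing $b^Tx$ over $Q\cap(a+P)$.

**Corollary 1:** Let $P,Q\subset\mathbb R^n$ be closed convex cones, with $Q$ pointed and $Q^o\neq\emptyset$. Let $(a,b)$ be Gaussian with mean $0$ and covariance $\sigma^2I$, conditioned on the solvability of (8). Then, with probability at least $1-\delta$, the solution is unique and $(Q+Q^+)^o$ contains the open ball of radius

$$\frac{\sigma\delta}{\sqrt2\,c\,n^2}$$

about $x+\xi$. The cone $Q-P$ need not be closed.

**Proof:** We have $0\in\Sigma$, and $K\subset\overline\Sigma$ by the proof of vi). So (8) is solvable with positive probability. Apply Theorem 1 with $\alpha=1$, together with i), iv) and vii). ∎

For particular cones Lemma 1 can be used with a better potential.

**Corollary 2:** Let $Q$ be the cone of positive semidefinite $r\times r$ matrices with the trace inner product, so that $n=r(r+1)/2$. Alternatively let $Q=\mathbb R^n_+$, regarded as diagonal matrices, with $r=n$. For every maximal monotone $M$, and for Gaussian data as in Theorem 2,

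$$\mathsf P\big\{(2)\text{ has a solution with }\lambda_{\min}(x+\xi)\le\varepsilon\big\}\ \le\ \frac{8\sqrt{rn}\;\varepsilon}{\sigma}.$$

**Proof:** Let $f(\tau)=\sqrt{\tau^2+\varepsilon^2}$ and $z=x-\xi$, and put

$$\Psi=\operatorname{tr}f(z)-\operatorname{tr}(x+\xi).$$

Then $-\nabla\Psi=(I-f'(z),\ I+f'(z))\in Q\times Q$, and $|\nabla\Psi|\le2\sqrt r$.

Let $\lambda_i$ be the eigenvalues of $z$. The eigenvalues of the Hessian of $\operatorname{tr}f(z)$ are the numbers $f''(\lambda_i)$ and, in the matrix case, the divided differences of $f'$ at pairs $\lambda_i,\lambda_j$ [16, Thm. V.3.3]. They lie in $[0,1/\varepsilon]$, and $G$ is their sum. So $\Psi$ is a potential.

At a solution we have $x\xi=0$, so $x+\xi$ has the eigenvalues $|\lambda_i|$. If one of these is at most $\varepsilon$, then $G\ge1/(2\sqrt2\,\varepsilon)$. Now apply Lemma 1 and vii). ∎

For the orthant the example in Theorem 3(a) shows that this bound is exact up to an absolute factor.

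## 5. The vector-maximum problem: an application

Let $Y\subset\mathbb R^n$ be a nonvoid closed convex set of outcomes, ordered by a pointed closed convex cone $Q$. Given an aspiration level $g$ and a vector of weights $w$, we maximize $w^Ty$ over $Y\cap(g+Q)$. If $w\in(Q^+)^o$, every maximizer is efficient.

We call $(y,\xi)$ a *priced solution* if

$$y\in Y\cap(g+Q),\qquad\xi\in Q^+,\qquad\xi^T(y-g)=0,$$

and $y$ maximizes $(w+\xi)^Ty$ over all of $Y$. Such a $y$ is a maximizer of the original problem. We call a unit vector $t\in Q^+$ a *binding criterion* if $t^T(y-g)=0$. For a non-polyhedral cone there may be a continuum of extreme binding criteria.

**Theorem 5:** Let $(g,w)$ be Gaussian with arbitrary mean and covariance $\sigma^2I$, and let $\gamma>1$, $\varepsilon>0$. With probability at least $1-c_\gamma n^2\varepsilon/\sigma$, every priced solution has the following two properties.

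1) $t^T(y-g)+t^T\xi\ge\varepsilon$ for every unit vector $t\in Q\cap Q^+$.

2) Let $\delta>0$, and let $y'\in Y\cap(g+Q)$ satisfy $w^Ty'\ge w^Ty-\delta$. Then every binding criterion $t$ satisfies

$$t^T(y'-g)\ \le\ \frac\delta\varepsilon\Big(1+\log_2^+\frac{\varepsilon|y'-g|}{\delta}\Big)^{\gamma}.$$

**Proof:** The priced solutions are the solutions of (2) with $M=N_Y$, $a=-g$, $b=-w$ and $x=y-g$. By Theorem 2 we may assume (3). The case $s=t$ gives 1).

For 2), the inequality $(w+\xi)^Ty'\le(w+\xi)^Ty$ gives $\xi^T(y'-g)\le\delta$. Let $R=|y'-g|$ and $\vartheta=t^T(y'-g)$. We may assume $\vartheta>\delta/\varepsilon$. With $s=(y'-g)/R$, condition (3) gives $\varepsilon\psi_\gamma(\vartheta/R)\le\delta/R$, that is,

$$\vartheta\le\frac\delta\varepsilon\Big(1+\log_2\frac R\vartheta\Big)^\gamma .$$

Since $R/\vartheta<\varepsilon R/\delta$, the assertion follows. ∎

Note: For the componentwise order, 1) says that each criterion either exceeds its aspiration level by at least $\varepsilon$ or receives an additional weight of at least $\varepsilon$. For an arbitrary ordering cone, 2) says that all binding criteria remain nearly binding at nearly optimal outcomes, at a rate that is linear up to the logarithmic factor.
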